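\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Procedure}{Procedure}

\newcommand{\CP}{\mathcal{P}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\IM}{Im}
\newcommand{\Err}{\|Y^{\Sigma}-Y^{\hat\Sigma}\|_{\mathcal L_2}}

\title{Model reduction for linear switched systems with memory of the
switching signal: an averaged-tail error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear switched system with common grammians and singular values
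$\sigma_1\ge\dots\ge\sigma_n$. Petreczky, Wisniewski and Leth proved that
balanced truncation to order $r$ has $\mathcal L_2$ error at most
$2\sum_{k>r}\sigma_k$. Under the same hypotheses we construct a model of order
$r$ whose error, under arbitrary switching, is at most
\[
\frac52\,\min_{0\le\ell\le r}\ \frac1{r-\ell+1}\sum_{k>\ell}\sigma_k .
\]
Its matrices depend on the past of the switching signal, and in continuous time
it has linear resets. For $\sigma_k=k^{-\alpha}$, $\alpha>1$, the rate improves
from $r^{1-\alpha}$ to $r^{-\alpha}$. In discrete time we prove more. A finite
automaton suffices as memory if the grammian inequalities are strict. No memory
is needed if the controllability inequality holds with the contributions of all
modes summed. The bound extends to path-dependent grammians, which exist for
every uniformly exponentially stable system. Finally, for distinct singular
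values and $n+1$ modes, the new bound is optimal in the worst case up to its
constant and a factor two in the order, whereas reduced models without memory
cannot guarantee less than $2\sum_{k>r}\sigma_k$.
\end{abstract}

\section{Introduction}

This paper is about a priori error bounds for model reduction of linear switched
systems (LSSs). We begin with an informal account of the bound to be improved.
An LSS is a system
\begin{equation}\label{eq:sys}
\Sigma:\quad \delta x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad
y(t)=C_{q(t)}x(t),\qquad x(0)=0,
\end{equation}
where $x(t)\in\R^n$, $\delta$ is the derivative or the forward shift, and the
switching signal $q$ is an external input with values in a finite set $Q$.
Suppose that $\CP,\Q>0$ satisfy the controllability and observability Lyapunov
inequalities of all modes, and let $\sigma_1\ge\dots\ge\sigma_n$ be the square
roots of the eigenvalues of $\CP\Q$. Balanced truncation makes $\CP$ and $\Q$
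equal and diagonal and then keeps the first $r$ coordinates. Petreczky,
Wisniewski and Leth \cite[Theorem 6]{PWL} proved that the resulting LSS
$\hat\Sigma$ satisfies
\begin{equation}\label{eq:old}
\Err\le 2(\sigma_{r+1}+\dots+\sigma_n).
\end{equation}
The left-hand side is the $\mathcal L_2$ gain of the error, maximized over all
switching signals.

\medskip\noindent\textbf{Problem formulation}\\
The bound \eqref{eq:old} raises three questions.
\begin{enumerate}
\item \textbf{Error bounds.} If the singular values decay slowly, the sum in
\eqref{eq:old} is much larger than $\sigma_{r+1}$. Can another model with $r$
states do substantially better under the same hypotheses?
\item \textbf{Information about the switching signal.} The matrices of the
truncated system depend on the current mode only. Does this restriction cost
accuracy?
\item \textbf{Common grammians.} A stable LSS need not have common grammians. Is
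there a bound which does not require them?
\end{enumerate}

\noindent\textbf{Contribution of the paper}\\
We replace the sum of the tail by the \emph{averaged tail}
\begin{equation}\label{eq:eta}
\eta_r=\min_{0\le\ell\le r}\ \frac1{r-\ell+1}\sum_{k>\ell}\sigma_k .
\end{equation}
\begin{itemize}
\item In continuous and in discrete time, every LSS with common grammians has a
model of order $r$ with error at most $\frac52\eta_r$
(Theorem~\ref{thm:main}). The model is linear in $u$ and is \emph{scheduled}: its
matrices depend on the past and present of $q$, but not on its future. In
continuous time it has linear resets.
\item In discrete time, if the grammian inequalities are strict, the model can be
chosen exponentially stable and scheduled by a finite automaton
(Theorem~\ref{thm:finite}). If $\sum_q(A_q\CP A_q^T+B_qB_q^T)\le\CP$, as for the
nice grammians of \cite{PWL}, it can be chosen to be an ordinary LSS
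(Theorem~\ref{thm:nice}).
\item In discrete time, the grammians may depend on the past of $q$. The bound is
then $\frac52$ times the supremum of $\eta_r$ over all pasts. Such grammians exist
for every uniformly exponentially stable LSS (Corollary~\ref{cor:path}).
\item For any distinct singular values there is a discrete-time LSS with $n+1$
modes on which no reduced LSS beats \eqref{eq:old} by more than a prescribed
$\varepsilon$, and no scheduled model of order $r$ has error below $\eta_{2r}$
(Theorem~\ref{thm:lower}). Thus, without further assumptions, an improvement of
\eqref{eq:old} has to enlarge the class of reduced models.
\end{itemize}
The choice $\ell=r$ shows that the new bound never exceeds $5/4$ times the bound
\eqref{eq:old}. For rapidly decaying singular values \eqref{eq:old} can be the
smaller of the two, and one then keeps balanced truncation. For algebraic decay
the new bound is smaller by a factor of order $r$.

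\medskip\noindent\textbf{Related work}\\
For linear systems, \eqref{eq:old} is due to Enns \cite{Enns} and Glover
\cite{Glover}. It was extended to parameter-varying systems in \cite{WGG} and to
time-varying systems in \cite{LB,SR}. The algorithm analysed in \cite{PWL} comes
from \cite{SW}. Later work on LSSs uses mode-dependent grammians with a dwell time
\cite{GPAF}, grammians indexed by the states of an automaton \cite{GPLWA},
grammians of bilinear type \cite{PGB}, or piecewise balancing with a posteriori
estimates, see \cite{KMUV} and its references. The error bounds in these papers are
built from sums of neglected singular values. We know of no earlier bound of the
form \eqref{eq:eta} for switched systems. The closest results, and the origins of
our tools, are discussed in \S\ref{sec:rel}.

\medskip\noindent\textbf{Outline:}
The system classes are defined in \S\ref{sec:sys} and the grammians in
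\S\ref{sec:gram}. The reduction procedure and the error bounds are in
\S\ref{sec:red}, and the lower bounds are in \S\ref{sec:low}. In \S\ref{sec:rel} we
compare with earlier work. The appendices contain the proofs of the lemmas and the
passage to continuous time.

\medskip\noindent\textbf{Notation:}
All matrices are real. Inequalities between symmetric matrices refer to the
semidefinite order, and functions of symmetric matrices are defined by the spectral
theorem. The eigenvalues of $X$ in decreasing order are $\lambda_k(X)$, and
$X^\dagger$ is the pseudoinverse. We write $|\cdot|$ for the Euclidean norm and
$\|\cdot\|_p$ for the $L_p$ or $l_p$ norm of a signal. A contraction is a matrix of
operator norm at most one. The set of finite words over $Q$ is $Q^*$. For
$w=q_1\cdots q_k$ we put $A_w=A_{q_k}\cdots A_{q_1}$, and $A_w=I$ for the empty
word.

\section{Linear switched systems and scheduled models}\label{sec:sys}

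\begin{Definition}[Linear switched system]
An LSS of dimension $n$ is a finite family of matrices
$(A_q,B_q,C_q)\in\R^{n\times n}\times\R^{n\times m}\times\R^{p\times n}$, $q\in Q$.
Its input-output map is $Y^\Sigma(u,q)=y$, with $y$ given by \eqref{eq:sys}. In
discrete time, $u\in l_2$ and $q$ is any sequence in $Q$. In continuous time,
$u\in L_2$ and $q$ is piecewise constant, with finitely many switches on bounded
intervals.
\end{Definition}

We take continuous-time switching signals to be right-continuous. This has no effect
on $L_2$ norms.

\begin{Definition}[Scheduled model]
A discrete-time \emph{scheduled model} $\hat\Sigma$ of order $r$ is a system
\[
\hat x(t+1)=\hat A_t\hat x(t)+\hat B_tu(t),\qquad \hat y(t)=\hat C_t\hat x(t),
\qquad \hat x(0)=0\in\R^r,
\]
in which $(\hat A_t,\hat B_t,\hat C_t)$ is a function of $q(0),\dots,q(t)$. It has
\emph{finite memory} if there are a finite set $S$, an element $s_0\in S$ and a map
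$\pi:S\times Q\to S$ such that these matrices are functions of $(s_t,q(t))$, where
$s_{t+1}=\pi(s_t,q(t))$.

A continuous-time scheduled model is a system
$\dot{\hat x}=\hat A(t)\hat x+\hat B(t)u$, $\hat y=\hat C(t)\hat x$,
$\hat x(0)=0\in\R^r$, with piecewise continuous matrices and with finitely many
linear resets of $\hat x$ on bounded intervals. The matrices and the resets up to time
$t$ are determined by $q|_{[0,t]}$.
\end{Definition}

In discrete time, an LSS is a finite-memory model with $|S|=1$. In all cases the
schedule is independent of $u$, so everything the model retains about the input is
held in its $r$ states. We put $Y^{\hat\Sigma}(u,q)=\hat y$ and
\[
\Err=\sup_q\ \sup_{\|u\|_2\le1}\|Y^\Sigma(u,q)-Y^{\hat\Sigma}(u,q)\|_2 .
\]

\section{Grammians and their singular values}\label{sec:gram}

\begin{Definition}[Grammians, \cite{PWL}]
Matrices $\CP>0$ and $\Q>0$ are a controllability and an observability grammian of
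$\Sigma$ if, for all $q\in Q$,
\begin{align}
A_q\CP+\CP A_q^T+B_qB_q^T&\le0, & A_q^T\Q+\Q A_q+C_q^TC_q&\le0
&&\text{(cont.)},\label{eq:gc}\\
A_q\CP A_q^T+B_qB_q^T&\le\CP, & A_q^T\Q A_q+C_q^TC_q&\le\Q
&&\text{(disc.)}.\label{eq:gd}
\end{align}
The singular values of $(\CP,\Q)$ are $\sigma_k=\sqrt{\lambda_k(\CP\Q)}$, and
$\eta_r(\CP,\Q)$ denotes the number \eqref{eq:eta}.
\end{Definition}

These inequalities have strict solutions exactly when $\Sigma$ is quadratically stable
\cite[Lemma 1]{PWL}. Following the idea of path-dependent Lyapunov functions \cite{LD},
we also use a weaker notion.

\begin{Definition}[Path-dependent grammians]
Families $\CP_w>0$, $\Q_w>0$, $w\in Q^*$, are \emph{path-dependent grammians} of a
discrete-time LSS if, for all $w\in Q^*$ and $q\in Q$,
\[
A_q\CP_wA_q^T+B_qB_q^T\le\CP_{wq},\qquad A_q^T\Q_{wq}A_q+C_q^TC_q\le\Q_w .
\]
\end{Definition}

\begin{Remark}\label{rem:exist}
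Bounded path-dependent grammians exist whenever $\Sigma$ is uniformly exponentially
stable, that is, $\|A_w\|\le K\beta^{|w|}$ for some $K$ and $\beta<1$. Choose
$\rho\in(\beta,1)$, put $Z_w=I$ for the empty word, and let
$Z_{wq}=I+\rho^{-2}A_qZ_wA_q^T$. The $Z_w$ are bounded, $Z_w\ge I$, and
$A_q^TZ_{wq}^{-1}A_q\le\rho^2Z_w^{-1}$. Hence $\CP_w=aZ_w$ and $\Q_w=aZ_w^{-1}$ are
path-dependent grammians for large $a$.
\end{Remark}

\section{Model reduction for linear switched systems}\label{sec:red}

The main result of the paper is the following.

\begin{Theorem}[Error bound]\label{thm:main}
Let $\Sigma$ be a continuous- or discrete-time LSS of dimension $n$ with grammians
$\CP,\Q$, and let $0\le r<n$. There is a scheduled model $\hat\Sigma$ of order $r$ such
that
\begin{equation}\label{eq:main}
\Err\le\frac52\,\eta_r(\CP,\Q).
\end{equation}
\end{Theorem}

The construction splits the controllability grammian, at each time, into a part $FF^T$
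of rank at most $r$ and a remainder $N$. The reduced model follows the first part. The
state error is measured by a nonlinear function of the remainder. For $N\ge0$ define
\begin{equation}\label{eq:f}
\begin{gathered}
f(N)=2(N+N^2)^{1/2}-2N,\qquad h(N)=f(N)-N,\\
\kappa(N)=\sum_k\min\bigl\{1,\,c\sqrt{\lambda_k(N)}\bigr\},\qquad
c=\frac4{\ln5}=2.485\ldots<\frac52 .
\end{gathered}
\end{equation}
These maps are continuous and $\kappa$ is monotone. Moreover $f(N)\ge0$, and $f(N)>0$
if $N>0$. We use three lemmas, whose proofs are in Appendix~\ref{app:tech}.

\begin{Lemma}\label{lem:f}
The map $f$ is monotone and concave on positive semidefinite matrices. If
$A^TA+C^TC\le I$ and $N\ge0$, then
\[
\begin{bmatrix}A\\C\end{bmatrix}f(N)\begin{bmatrix}A\\C\end{bmatrix}^T
\le\begin{bmatrix}f(ANA^T)&0\\0&I\end{bmatrix}.
\]
\end{Lemma}

The second lemma is the central step. It says that if the remainder is made as large as
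a lower bound on $h$ permits, then what is left has small rank.

\begin{Lemma}[Rank bound]\label{lem:rank}
Let $0\le M\le P$, and let $H\le h(M)$ be symmetric. Every maximizer $N$ of $\tr X$
over the nonempty compact set $\{X: M\le X\le P,\ h(X)\ge H\}$ satisfies
\[
\rank(P-N)\le\kappa(P).
\]
\end{Lemma}

For $N\ge0$ and $F\in\R^{n\times r}$ define the storage function
\[
V_{N,F}(x,\hat x)=|\hat x|^2+\min\{|a|^2: f(N)^{1/2}a=x-F\hat x\},
\]
where the minimum of the empty set is $+\infty$.

\begin{Lemma}[Dissipation]\label{lem:diss}
Let $A^TA+C^TC\le I$, let $N,N_+,E\ge0$ and $F,F_+\in\R^{n\times r}$, and suppose that
\begin{equation}\label{eq:step}
AFF^TA^T+BB^T\le F_+F_+^T+E,\qquad f(ANA^T)+E\le f(N_+).
\end{equation}
Let $[\hat A\ \ \hat B]$ consist of the first $r$ rows of
$\Omega=[F_+\ \ E^{1/2}]^\dagger[AF\ \ B]$. Then $\Omega$ is a contraction. For all
$x,\hat x,u$, the vectors $x_+=Ax+Bu$ and $\hat x_+=\hat A\hat x+\hat Bu$ satisfy
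\begin{equation}\label{eq:diss}
V_{N_+,F_+}(x_+,\hat x_+)+|C(x-F\hat x)|^2\le V_{N,F}(x,\hat x)+|u|^2,
\end{equation}
and there is a vector $v$ such that
\begin{equation}\label{eq:v}
AF\hat x+Bu=F_+\hat x_++E^{1/2}v,\qquad |\hat x_+|^2+|v|^2\le|\hat x|^2+|u|^2 .
\end{equation}
\end{Lemma}

We state the procedure for a time-varying system $x(t+1)=A_tx(t)+B_tu(t)$,
$y(t)=C_tx(t)$, $x(0)=0$, whose data are revealed one step at a time. The data include
matrices $\CP_t,\Q_t>0$ with
\begin{equation}\label{eq:tv}
A_t\CP_tA_t^T+B_tB_t^T\le\CP_{t+1},\qquad A_t^T\Q_{t+1}A_t+C_t^TC_t\le\Q_t .
\end{equation}

\begin{Procedure}[Scheduled reduction]\label{proc}
Fix an order $r$ and a tolerance $\gamma>0$.
\begin{enumerate}
\item With $L_t=\gamma^{-1}\Q_t^{1/2}$, normalize the data as they arrive:
\[
\bar A_t=L_{t+1}A_tL_t^{-1},\quad \bar B_t=L_{t+1}B_t,\quad
\bar C_t=\gamma^{-1}C_tL_t^{-1},\quad P_t=L_t\CP_tL_t .
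\]
Start from $N_0=P_0$ and $F_0=0$, and perform Steps 2--4 for $t=0,1,\dots$.
\item Put $M_t=\bar A_tN_t\bar A_t^T$. Let $N_{t+1}$ maximize $\tr X$ subject to
\[
M_t\le X\le P_{t+1},\qquad h(X)\ge h(M_t).
\]
\item Factor $P_{t+1}-N_{t+1}=F_{t+1}F_{t+1}^T$ with $F_{t+1}\in\R^{n\times r}$, and put
$E_t=N_{t+1}-M_t$.
\item Return $\hat C_t=\gamma\bar C_tF_t$, and return as $[\hat A_t\ \ \hat B_t]$ the
first $r$ rows of $[F_{t+1}\ \ E_t^{1/2}]^\dagger[\bar A_tF_t\ \ \bar B_t]$.
\end{enumerate}
The choices in Steps 2 and 3 are made by any fixed rule.
\end{Procedure}

The matrices returned at time $t$ depend only on $(A_s,B_s,C_s)$ for $s\le t$ and on
$(\CP_s,\Q_s)$ for $s\le t+1$. Step 2 is a semidefinite program, see
Remark~\ref{rem:sdp}.

\begin{Theorem}\label{thm:tv}
Assume \eqref{eq:tv}, and let $\gamma>c\,\eta_r(\CP_t,\Q_t)$ for all $t$. Then
Procedure~\ref{proc} is well defined, and the output $\hat y$ of the returned model
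satisfies $\|y-\hat y\|_2\le\gamma\|u\|_2$ for all $u\in l_2$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
By \eqref{eq:tv},
\[
\bar A_t^T\bar A_t+\bar C_t^T\bar C_t\le I,\qquad
\bar A_tP_t\bar A_t^T+\bar B_t\bar B_t^T\le P_{t+1}.
\]
The eigenvalues of $P_t$ are $\sigma_k^2/\gamma^2$, where the $\sigma_k$ are the singular
values of $(\CP_t,\Q_t)$. If $\ell$ attains the minimum in \eqref{eq:eta}, then
\begin{equation}\label{eq:kappa}
\kappa(P_t)\le\ell+\frac c\gamma\sum_{k>\ell}\sigma_k<\ell+(r-\ell+1)=r+1 .
\end{equation}
Suppose that $0\le N_t\le P_t$. Then $0\le M_t\le P_{t+1}$, so $N_{t+1}$ exists and
$0\le N_{t+1}\le P_{t+1}$. By Lemma~\ref{lem:rank} and \eqref{eq:kappa},
$\rank(P_{t+1}-N_{t+1})\le r$. Thus Step 3 can be carried out for every $t$.

Next we check \eqref{eq:step}. Since $F_tF_t^T=P_t-N_t$,
\[
\bar A_tF_tF_t^T\bar A_t^T+\bar B_t\bar B_t^T\le P_{t+1}-M_t=F_{t+1}F_{t+1}^T+E_t .
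\]
The constraint $h(N_{t+1})\ge h(M_t)$ is the inequality $f(M_t)+E_t\le f(N_{t+1})$. So
Lemma~\ref{lem:diss} applies. With $V_t=V_{N_t,F_t}(L_tx(t),\hat x(t))$ it gives
\[
V_{t+1}+\gamma^{-2}|y(t)-\hat y(t)|^2\le V_t+|u(t)|^2 .
\]
As $V_0=0$ and $V_t\ge0$, summation over $t$ completes the proof.
\end{proof}

\begin{Corollary}\label{cor:path}
Let $\CP_w,\Q_w$ be path-dependent grammians of a discrete-time LSS $\Sigma$, and let
$0\le r<n$. There is a scheduled model of order $r$ with
\[
\Err\le\frac52\sup_{w\in Q^*}\eta_r(\CP_w,\Q_w).
\]
If $\Sigma$ is uniformly exponentially stable, there are path-dependent grammians for
which the right-hand side is finite.
\end{Corollary}

\begin{proof}[Proof of Corollary \ref{cor:path}]
Let $\gamma$ be the right-hand side. It is positive, and we may assume that it is finite.
Along each switching signal, apply Theorem~\ref{thm:tv} to
$(A_{q(t)},B_{q(t)},C_{q(t)})$, using at time $t$ the grammians indexed by
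$w=q(0)\cdots q(t-1)$. The matrices returned at time $t$ are functions of
$q(0),\dots,q(t)$. The last claim follows from Remark~\ref{rem:exist}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In discrete time, this is Corollary~\ref{cor:path} with $\CP_w=\CP$ and $\Q_w=\Q$. The
continuous-time case is derived from Theorem~\ref{thm:tv} by sampling in
Appendix~\ref{app:cont}.
\end{proof}

In the next two subsections time is discrete and $\gamma=\frac52\eta_r(\CP,\Q)$. In the
proofs we apply the normalization of Step 1, which is now constant, and omit the bars.
Thus $A_q^TA_q+C_q^TC_q\le I$, the controllability grammian $P$ satisfies
$\kappa(P)<r+1$, and the error is to be bounded by $1$.

\subsection{Finite memory}

\begin{Theorem}\label{thm:finite}
In the discrete-time case of Theorem~\ref{thm:main}, suppose that the inequalities
\eqref{eq:gd} are strict. Then \eqref{eq:main} holds for a finite-memory model of order
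$r$ which is exponentially stable, uniformly in the switching signal.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Choose $\rho\in(0,1)$ and $\varepsilon>0$ such that, for all $q$,
\[
\rho^{-2}(A_q^TA_q+C_q^TC_q)\le I,\qquad
\rho^{-2}(A_qPA_q^T+B_qB_q^T)\le P-\varepsilon I .
\]
The set $\mathcal X=\{(N,F): N\ge\varepsilon I,\ F\in\R^{n\times r},\ N+FF^T=P\}$ is
compact and contains $(P,0)$. For $\chi\in\mathcal X$, the function $V_\chi$ is a
positive definite quadratic form which depends continuously on $\chi$. Hence there is a
finite set $S\subset\mathcal X$ such that for each $\chi\in\mathcal X$ some $s'\in S$
satisfies $\rho V_{s'}\le V_\chi$.

Let $s=(N,F)\in S$ and $q\in Q$. Perform Steps 2--4 of Procedure~\ref{proc} for the
matrices $\rho^{-1}(A_q,B_q,C_q)$, starting from $(N,F)$, with $P-\varepsilon I$ in the
role of $P_{t+1}$. Since $\kappa(P-\varepsilon I)<r+1$, the proof of
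Theorem~\ref{thm:tv} shows that we obtain $N_+,F_+,\hat A,\hat B$ for which
\eqref{eq:diss} holds with these scaled matrices. The pair
$\chi=(N_++\varepsilon I,F_+)$ lies in $\mathcal X$, and $V_\chi\le V_{N_+,F_+}$ because
$f$ is monotone. Define $\pi(s,q)$ to be an element $s'\in S$ with
$\rho V_{s'}\le V_\chi$, and assign to $(s,q)$ the matrices
$(\rho\hat A,\rho\hat B,C_qF)$. Choose $s_0\in S$ arbitrarily.

The successors $x_+=A_qx+B_qu$ and $\hat x_+=\rho\hat A\hat x+\rho\hat Bu$ are $\rho$
times those in \eqref{eq:diss}. Therefore
\[
\rho^{-1}V_{\pi(s,q)}(x_+,\hat x_+)+|C_q(x-F\hat x)|^2\le V_s(x,\hat x)+|u|^2 .
\]
Summation gives the error bound. For $u=0$ and any initial states, the storage shrinks
at least by the factor $\rho$ at each step. Since $S$ is finite and
$V_s\ge|\hat x|^2$, this gives uniform exponential stability.
\end{proof}

\begin{Remark}
Once $\pi$ and the reduced matrices are tabulated, running the model takes a table
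look-up and arithmetic in dimension $r$. The set $S$ comes from a covering argument and
may be very large. We make no claim about the smallest possible automaton.
\end{Remark}

\subsection{Nice grammians}

The nice controllability grammian of \cite{PWL} satisfies
\begin{equation}\label{eq:nice}
\sum_{q\in Q}(A_q\CP A_q^T+B_qB_q^T)\le\CP
\end{equation}
with equality. The nice grammians exist and are positive definite if $\Sigma$ is minimal
and strongly stable, that is, if $\sum_qA_q\otimes A_q$ has spectral radius less than
one. Under \eqref{eq:nice}, the new bound holds within the class of reduced models
considered in \cite{PWL}.

\begin{Theorem}\label{thm:nice}
In the discrete-time case of Theorem~\ref{thm:main}, suppose that $\CP$ satisfies
\eqref{eq:nice}. Then \eqref{eq:main} holds for an LSS $\hat\Sigma$ of dimension $r$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:nice}]
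We look for a fixed point of Step 2. Put $\mathcal A(N)=\sum_qA_qNA_q^T$. If
$0\le N\le P$, then $0\le\mathcal A(N)\le P$. For such $N$ and for $\varepsilon>0$, let
\[
\mathcal F_\varepsilon(N)=\{X:\ \mathcal A(N)\le X\le P,\
h(X)\ge h(\mathcal A(N))-\varepsilon I\}.
\]
This set is nonempty and compact, and it is convex because $h$ is concave. The graph of
$\mathcal F_\varepsilon$ is closed.

The correspondence is also lower hemicontinuous. Indeed, by concavity, an arbitrarily
small move of $X\in\mathcal F_\varepsilon(N)$ towards $\mathcal A(N)$ makes the last
inequality strict. The new point can be written as
\[
\mathcal A(N)+(P-\mathcal A(N))^{1/2}Z(P-\mathcal A(N))^{1/2},\qquad 0\le Z\le I .
\]
With $Z$ fixed, this expression is continuous in $N$, and it stays feasible under small
changes of $N$.

By Berge's maximum theorem, the set of maximizers of the trace over
$\mathcal F_\varepsilon(N)$ has a closed graph as a function of $N$. Its values are
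nonempty and convex. By Kakutani's theorem there is an $N_\varepsilon$ which maximizes
the trace over $\mathcal F_\varepsilon(N_\varepsilon)$; see \cite[Chapter 17]{AB} for
both theorems. Lemma~\ref{lem:rank} gives $\rank(P-N_\varepsilon)\le r$. A limit point
$N$ of $N_\varepsilon$ as $\varepsilon\to0$ satisfies
\[
0\le\mathcal A(N)\le N\le P,\qquad h(N)\ge h(\mathcal A(N)),\qquad \rank(P-N)\le r .
\]
Write $P-N=FF^T$ with $F\in\R^{n\times r}$, and put $E=N-\mathcal A(N)$. By
\eqref{eq:nice} and the monotonicity of $f$, for every $q$,
\begin{gather*}
A_qFF^TA_q^T+B_qB_q^T\le P-\mathcal A(N)=FF^T+E,\\
f(A_qNA_q^T)+E\le f(\mathcal A(N))+E\le f(N).
\end{gather*}
Lemma~\ref{lem:diss} with $(N_+,F_+)=(N,F)$ provides $\hat A_q,\hat B_q$ for each mode.
Put $\hat C_q=C_qF$ and sum \eqref{eq:diss} along a trajectory.
\end{proof}

\section{Lower bounds}\label{sec:low}

We now show that memory cannot be dropped from Theorem~\ref{thm:main} in discrete time,
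and that the averaged tail is of the right size.

\begin{Theorem}\label{thm:lower}
Let $\sigma_1>\dots>\sigma_n>0$ and $\varepsilon>0$. There is a discrete-time LSS
$\Sigma$ with one input, one output, $n+1$ modes and grammians
$\CP=\Q=\Lambda=\diag(\sigma_1,\dots,\sigma_n)$ such that the following holds for all
$0\le r<n$.
\begin{enumerate}
\item Every LSS $\hat\Sigma$ of dimension at most $r$ satisfies
$\Err\ge2\sum_{k>r}\sigma_k-\varepsilon$.
\item Every scheduled model $\hat\Sigma$ of order $r$ satisfies
$\Err\ge\frac1{r+1}\sum_{k>r}\sigma_k\ge\eta_{2r}$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{The system.}
Let $b=(1,\dots,1)^T$ and $\Gamma_{ij}=1/(\sigma_i+\sigma_j)$. The matrix $\Gamma$ is the
Gram matrix of the independent functions $e^{-\sigma_kt}$, so $\Gamma>0$. Also
$\Gamma\Lambda+\Lambda\Gamma=bb^T$. For $\beta>0$ put
\[
A_0=(I-\beta\Gamma)(I+\beta\Gamma)^{-1},\qquad
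B_0=C_0^T=\sqrt{2\beta}\,(I+\beta\Gamma)^{-1}b .
\]
Then $A_0=A_0^T$, $\|A_0\|<1$ and $\Lambda-A_0\Lambda A_0=B_0B_0^T$. For $k=1,\dots,n$,
let $A_k$ change the sign of the $k$th coordinate, and let $B_k=0$, $C_k=0$. With
$Q=\{0,\dots,n\}$, the inequalities \eqref{eq:gd} hold for $\CP=\Q=\Lambda$.

For a nonempty $K\subset\{1,\dots,n\}$, let $\Pi_K$ be the coordinate projection, and let
$\Gamma_K,\Lambda_K,b_K$ be the corresponding submatrices. As $\beta\to0$, we have
$I-A_0=2\beta\Gamma+O(\beta^2)$ and $B_0=\sqrt{2\beta}(b+O(\beta))$. So the static gain
of the stable linear system $(\Pi_KA_0,\Pi_KB_0,C_0)$ tends to
\[
b_K^T\Gamma_K^{-1}b_K
=\tr\bigl(\Gamma_K^{-1}(\Gamma_K\Lambda_K+\Lambda_K\Gamma_K)\bigr)
=2\sum_{k\in K}\sigma_k .
\]
Fix $\beta$ so small that, for every $K$, the $l_2$ gain of this linear system is at
least $2\sum_{k\in K}\sigma_k-\varepsilon$.

\smallskip\noindent\textbf{Proof of Part 1.}
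Let the error be $\gamma<\infty$. We may replace $\hat\Sigma$ by a minimal realization of
its input-output map. By \cite[Theorems 1 and 2]{PWL}, finitely many vectors
$\hat A_v\hat B_q$ then span its state space, and finitely many functionals
$\hat C_q\hat A_v$ span the dual. The numbers $\hat C_q\hat A_w\hat B_{q'}$ differ by at
most $\gamma$ from the bounded numbers $C_qA_wB_{q'}$. It follows that the matrices
$\hat A_w$, $w\in Q^*$, are uniformly bounded.

Let $\mathcal G$ be the closed convex hull of the pairs $\pm(A_w,\hat A_w)$,
$w\in\{1,\dots,n\}^*$. It is compact, symmetric, and closed under componentwise
multiplication. We claim that for $(D,\hat D)\in\mathcal G$,
\begin{equation}\label{eq:claim}
(DA_0,DB_0,C_0)\ \text{ and }\ (\hat D\hat A_0,\hat D\hat B_0,\hat C_0)
\ \text{ differ by at most $\gamma$ in $l_2$ gain.}
\end{equation}
Use a switching signal $0w_00w_10\cdots$, and apply inputs and read outputs only while
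mode $0$ is active. At those times the state obeys $x_{j+1}=D_j(A_0x_j+B_0u_j)$, and
likewise for $\hat\Sigma$, with $(D_j,\hat D_j)=(A_{w_j},\hat A_{w_j})$. On any finite
horizon, the resulting matrix from inputs to output errors has norm at most $\gamma$.
Changing the sign of one pair $(D_j,\hat D_j)$ conjugates this matrix by a diagonal
matrix of signs. Moreover, the matrix is affine in each pair separately. So the bound
holds for all choices $(D_j,\hat D_j)\in\mathcal G$, which proves \eqref{eq:claim}.

Consider the pairs $(\Pi_K,\hat D)\in\mathcal G$ with $\hat D^2=\hat D$ and
$|K|-\rank\hat D\ge n-r$. The pair $(I,I)$ is one of them. Choose one with $\rank\hat D$
minimal. For $k\in K$ put
\[
Z_k=(\Pi_KA_k\Pi_K,\ \hat D\hat A_k\hat D)\in\mathcal G .
\]
The powers of $Z_k$ are bounded, so their Ces\`aro means converge to a pair
$(\Pi_{K\setminus\{k\}},\hat D_k)\in\mathcal G$. Here $\hat D_k$ is an idempotent whose
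image is the space of fixed vectors of $\hat D\hat A_k\hat D$, a subspace of
$\IM\hat D$. If $\rank\hat D_k<\rank\hat D$, this pair would contradict minimality.
Hence $\hat D\hat A_k\hat D=\hat D$ for every $k\in K$. The product of all the $Z_k$ is
therefore $(-\Pi_K,\hat D)$, and
\[
(\Pi_K,0)=\tfrac12(\Pi_K,\hat D)-\tfrac12(-\Pi_K,\hat D)\in\mathcal G .
\]
By \eqref{eq:claim} and $|K|\ge n-r$, we obtain
$\gamma\ge2\sum_{k\in K}\sigma_k-\varepsilon\ge2\sum_{k>r}\sigma_k-\varepsilon$.

\smallskip\noindent\textbf{Proof of Part 2.}
Let the error be $\gamma<\infty$, take $q\equiv0$, and let $\mathcal E(t,s)$ be the lower
triangular matrix of the error operator. The Hankel matrix
$(C_0A_0^{i+j}B_0)_{i,j\ge0}$ equals $OO^T$, where $O$ has rows $C_0A_0^i$ and
$O^TO=\Lambda$. So it is positive semidefinite, with nonzero eigenvalues $\sigma_k$. For
each $t$, the matrix
\[
\bigl(C_0A_0^{i+j}B_0-\mathcal E(t+i,t-1-j)\bigr)_{0\le i,j<t}
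\]
maps past inputs of $\hat\Sigma$ to future outputs through $\hat x(t)$. Hence its rank is
at most $r$. Its $k$th singular value is at most $\sigma_k+\gamma$. The sum of the
absolute values of its diagonal entries is at most the sum of its singular values, so
for $0<\rho<1$,
\begin{equation}\label{eq:trace}
\sum_{i<t}\rho^{2i+1}\bigl(C_0A_0^{2i}B_0-\mathcal E(t+i,t-1-i)\bigr)
\le\sum_{k\le r}\sigma_k+r\gamma .
\end{equation}
Fix a Banach limit, and let $e_j$ be its value on the sequence
$t\mapsto\mathcal E(t+j,t)$. By shift invariance, each finite section of the lower
triangular Toeplitz matrix $(e_{i-j})$ is a Banach limit of sections of $\mathcal E$, so
it has norm at most $\gamma$. Thus $e(z)=\sum_je_jz^j$ satisfies $|e(z)|\le\gamma$ for
$|z|<1$. The entries in \eqref{eq:trace} are bounded and the weights are summable, so we
may apply the Banach limit term by term. This gives
\[
\sum_{i\ge0}\rho^{2i+1}C_0A_0^{2i}B_0
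\le\sum_{k\le r}\sigma_k+r\gamma+\tfrac12\bigl(e(\rho)-e(-\rho)\bigr)
\le\sum_{k\le r}\sigma_k+(r+1)\gamma .
\]
As $\rho\to1$, the left-hand side increases to $\sum_k\sigma_k$. This proves the first
inequality. The second follows by taking $\ell=r$ in the definition of $\eta_{2r}$.
\end{proof}

\begin{Remark}[Strict inequalities]\label{rem:strict}
Multiply all matrices of this $\Sigma$ by $\rho<1$. Then \eqref{eq:gd} becomes strict, and
for $\rho$ close to $1$ Part 1 remains true with $2\varepsilon$ in place of
$\varepsilon$. Otherwise there would be, for some $r$ and along a sequence $\rho\to1$,
LSSs of dimension at most $r$ with error at most $2\sum_{k>r}\sigma_k-2\varepsilon$. Along
a subsequence, all their Markov parameters $\hat C_q\hat A_w\hat B_{q'}$ converge. The
Hankel matrix of the limit has rank at most $r$. A family of Markov parameters whose
Hankel matrix has finite rank is realized by an LSS of dimension equal to that rank
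\cite{PBS}. The error bound passes to the limit on every finite horizon, so this LSS
would contradict Part 1.
\end{Remark}

\begin{Remark}[Algebraic decay]
Let $\sigma_k=k^{-\alpha}$ with $\alpha>1$, and let $1\le r\le n/2$. The choice
$\ell=\lceil r/2\rceil$ gives $\eta_r\le(r/2)^{-\alpha}/(\alpha-1)$, while
$r(2r)^{-\alpha}\le\sum_{k>r}\sigma_k\le r^{1-\alpha}/(\alpha-1)$. Consider the best error
at order $r$, in the worst case over discrete-time LSSs with these singular values. Up to
constants depending only on $\alpha$, it equals $r^{1-\alpha}$ for reduced LSSs and
$r^{-\alpha}$ for scheduled models. By Theorem~\ref{thm:finite} and
Remark~\ref{rem:strict}, a gap of order $r$ already occurs between LSSs and finite-memory
models.
\end{Remark}

\section{Relationship with other work}\label{sec:rel}

The proof of \eqref{eq:old} in \cite{PWL} removes one state at a time and adds up the
errors. Procedure~\ref{proc} instead uses one storage function for the whole reduction,
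and the singular values enter only through the rank estimate of Lemma~\ref{lem:rank}. It
is known that balanced truncation attains \eqref{eq:old} on state-space symmetric linear
systems with one input and one output, see \cite{OR} and its references. Mode $0$ in
Theorem~\ref{thm:lower} is a discretization of such a system. The additional sign-changing
modes turn this statement about one algorithm into a lower bound for all reduced LSSs. For
$r=0$, the same example shows that the constant $5/2$ in \eqref{eq:main} cannot be lowered
below $2$. We do not know the best constant, and we have not proved lower bounds in
continuous time.

Reduced models driven by an automaton appear in \cite{GPLWA}, for continuous-time hybrid
systems. There the automaton belongs to the given system, and the error bound is twice the
sum of the tails over all its discrete states. For time-varying systems, the bounds of
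\cite{LB,SR} depend on the time variation of the neglected singular values and can grow
with the horizon. In discrete time, Theorem~\ref{thm:tv} and Corollary~\ref{cor:path}
involve only the supremum of the averaged tail. They do not depend on the horizon, on the
variation of the singular values, or on the number of discrete states.

For a single linear system with one input and one output, a gain of order $1/r$ is known
from rational approximation. Pekarskii \cite{Pek} proved that a function whose derivative
is in the Hardy space $H^1$ has uniform rational approximants of degree $r$ with error
$O(1/r)$. By Peller's description of nuclear Hankel operators \cite{Peller}, this applies
when the Hankel singular values are summable. Those arguments rely on a scalar transfer
function, which a switched system does not have.

Maintaining a low-rank part of a growing positive matrix, and discarding a controlled
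remainder at each step, is the idea of the Frequent Directions algorithm \cite{GLPW}. Its
covariance error bound also has the form of an averaged tail. That setting has no
dynamics. Here the discarded parts are propagated and observed later, and the constraint
on $h$ controls their joint effect on the output. The proof of Lemma~\ref{lem:f} uses the
extremal description of the matrix geometric mean, due to Pusz, Woronowicz and Ando, see
\cite[Chapter 4]{Bhatia}.

\appendix

\section{Technical proofs}\label{app:tech}

Put $g(N)=f(N)+4N=2(N+N^2)^{1/2}+2N$. For a scalar $s\ge0$ we have
$1+g(s)=(\sqrt{1+s}+\sqrt s)^2$ and $1-f(s)=(\sqrt{1+s}-\sqrt s)^2$. Hence
\begin{equation}\label{eq:fg}
I-f(N)=(I+g(N))^{-1}=(I+f(N)+4N)^{-1}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:f}]
The matrix $(N+N^2)^{1/2}$ is the largest symmetric solution $Z$ of
\begin{equation}\label{eq:lmi}
\begin{bmatrix}N&Z\\Z&I+N\end{bmatrix}\ge0 .
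\end{equation}
Indeed, with $R=(I+N)^{-1/2}$, \eqref{eq:lmi} is equivalent to $(RZR)^2\le RNR$. This holds
with equality for $Z=(N+N^2)^{1/2}$, and in general it implies $RZR\le(RNR)^{1/2}$, since
the square root is operator monotone.

Inequality \eqref{eq:lmi} is preserved when $N$ is increased, and under convex combinations
of pairs $(N,Z)$. If $A$ is a contraction, it is also preserved under
$(N,Z)\mapsto(ANA^T,AZA^T)$. So $g$ is monotone and concave, and
$Ag(N)A^T\le g(ANA^T)$. The map $X\mapsto-X^{-1}$ is monotone and concave on positive
definite matrices. By \eqref{eq:fg}, $f$ is therefore monotone and concave.

Diagonalizing $N$ and using $f=g/(1+g)$, we get
\[
\xi^Tf(N)\xi=\min_{a+b=\xi}\bigl(a^Tg(N)a+|b|^2\bigr).
\]
Given $\xi$ and $y$, take a decomposition $\xi=a+b$ which is optimal for $ANA^T$ in this
formula. The vector $\zeta=A^T\xi+C^Ty$ is the sum of $A^Ta$ and $A^Tb+C^Ty$, and
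$[A^T\ \ C^T]$ is a contraction. Thus
\begin{align*}
\zeta^Tf(N)\zeta&\le a^TAg(N)A^Ta+|A^Tb+C^Ty|^2\\
&\le a^Tg(ANA^T)a+|b|^2+|y|^2=\xi^Tf(ANA^T)\xi+|y|^2 .\qedhere
\end{align*}
\end{proof}

\begin{Remark}\label{rem:sdp}
By the first paragraph of the proof, $h(N)\ge H$ holds if and only if some symmetric $Z$
satisfies \eqref{eq:lmi} and $2Z-3N\ge H$. So Step 2 of Procedure~\ref{proc} is a
semidefinite program in two symmetric $n\times n$ matrices.
\end{Remark}

Lemma~\ref{lem:rank} rests on the following local statement.

\begin{Lemma}\label{lem:dir}
Let $N>0$, and let $\mathcal V\subset\R^n$ be a subspace with $\dim\mathcal V>\kappa(N)$.
There is a nonzero $\Delta\ge0$ with $\IM\Delta\subset\mathcal V$ such that
$h(N+t\Delta)\ge h(N)$ for all sufficiently small $t>0$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:dir}]
\textbf{Step 1: removing the large eigenvalues.}
Let $\mathcal T$ be spanned by the eigenvectors of $N$ whose eigenvalues satisfy
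$c\sqrt\lambda<1$. Each of the other eigenvalues contributes $1$ to $\kappa(N)$, so
\[
\dim(\mathcal V\cap\mathcal T)\ge\dim\mathcal V-(n-\dim\mathcal T)
>c\,\tr\bigl((N|_{\mathcal T})^{1/2}\bigr).
\]
If $\IM\Delta\subset\mathcal T$, then $N+t\Delta$ is block diagonal with respect to
$\mathcal T\oplus\mathcal T^\perp$, and its second block does not depend on $t$. We may
therefore work in $\mathcal T$ and assume that $d=\dim\mathcal V>c\,\tr N^{1/2}$. Since
$c=4/\ln5$, there is a $\theta>1$ with
\begin{equation}\label{eq:theta}
d\ln(1+4/\theta)>4\tr N^{1/2}.
\end{equation}

\noindent\textbf{Step 2: the derivative of $f$.}
The map $f$ is smooth on positive definite matrices. Let $\Phi$ be its derivative at $N$,
and put $U=I+g(N)>I$. Differentiation of \eqref{eq:fg} gives the first identity below, and
the second is its unique solution:
\begin{equation}\label{eq:Phi}
U\Phi(Z)U=\Phi(Z)+4Z,\qquad \Phi(Z)=4\sum_{j\ge1}U^{-j}ZU^{-j}.
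\end{equation}
In particular, $\Phi$ is self-adjoint for the trace inner product, and $\Phi(Z)>0$ when
$Z>0$.

\smallskip\noindent\textbf{Step 3: a determinant estimate.}
Let $Z>0$. Taking determinants in the first identity of \eqref{eq:Phi}, and using
$\ln(\sqrt{1+s}+\sqrt s)\le\sqrt s$, we find
\[
\ln\det\bigl(I+4\Phi(Z)^{-1}Z\bigr)=2\ln\det U\le4\tr N^{1/2}.
\]
All eigenvalues of $\Phi(Z)^{-1}Z$ are positive. By \eqref{eq:theta}, fewer than $d$ of
them exceed $1/\theta$. By the Courant--Fischer theorem, there is a unit vector
$z\in\mathcal V$ with
\[
z^T(\Phi(Z)-\theta Z)z\ge0 .
\]
By compactness of the unit sphere, such a $z$ also exists for every $Z\ge0$.

\smallskip\noindent\textbf{Step 4: duality.}
Consider the bilinear function $\tr\bigl(\Delta(\Phi(Z)-\theta Z)\bigr)$ on the compact
convex sets
\[
\{Z\ge0:\tr Z=1\},\qquad
\{\Delta\ge0:\tr\Delta=1,\ \IM\Delta\subset\mathcal V\}.
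\]
By Step 3, its maximum over $\Delta$ is nonnegative for every $Z$. By the minimax theorem,
a single $\Delta$ makes it nonnegative for all $Z$. As $\Phi$ is self-adjoint, this means
that $\Phi(\Delta)\ge\theta\Delta$.

\smallskip\noindent\textbf{Step 5: a finite step.}
By \eqref{eq:Phi}, the subspace
$\mathcal W=\IM\Phi(\Delta)=\sum_{j\ge1}U^{-j}\IM\Delta$ is invariant under $U^{-1}$, and
hence under $U$. So it contains $\IM\Delta$ and is invariant under $N=(U+U^{-1}-2I)/4$.
Consequently $h(N+t\Delta)-h(N)$ is block diagonal with respect to
$\mathcal W\oplus\mathcal W^\perp$, and it vanishes on $\mathcal W^\perp$. On $\mathcal W$
it equals $t(\Phi(\Delta)-\Delta)+o(t)$. Since
$\Phi(\Delta)-\Delta\ge(1-1/\theta)\Phi(\Delta)$, and $\Phi(\Delta)$ is positive definite
on $\mathcal W$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
First let the maximizer $N$ be positive definite. Suppose that $\rank(P-N)>\kappa(P)$. As
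$\kappa(P)\ge\kappa(N)$, Lemma~\ref{lem:dir} applies with $\mathcal V=\IM(P-N)$. For small
$t>0$ we have $t\Delta\le P-N$, so $N+t\Delta$ is feasible and has a larger trace. This is
a contradiction.

Now let $N$ be any maximizer, and let $\varepsilon>0$. Let $N_\varepsilon$ be a maximizer
for the problem in which $(M,P,H)$ is replaced by
$(N+\varepsilon I,\ P+\varepsilon I,\ h(N+\varepsilon I))$. Then $N_\varepsilon>0$, so
$\rank(P+\varepsilon I-N_\varepsilon)\le\kappa(P+\varepsilon I)$. Let $N'$ be a limit
point of $N_\varepsilon$ as $\varepsilon\to0$. The maps $h$ and $\kappa$ are continuous and
the rank is lower semicontinuous, so
\[
N\le N'\le P,\qquad h(N')\ge h(N)\ge H,\qquad \rank(P-N')\le\kappa(P).
\]
Thus $N'$ is feasible for the original problem, and the maximality of $\tr N$ forces
$N'=N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:diss}]
We use Douglas' lemma \cite{Douglas}: if $XX^T\le YY^T$, then $Y^\dagger X$ is a
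contraction and $X=Y(Y^\dagger X)$. By the first inequality in \eqref{eq:step}, $\Omega$ is
a contraction and $[AF\ \ B]=[F_+\ \ E^{1/2}]\Omega$. Define $v$ by
\[
\begin{bmatrix}\hat x_+\\v\end{bmatrix}=\Omega\begin{bmatrix}\hat x\\u\end{bmatrix}.
\]
This gives \eqref{eq:v}. It follows that $e=x-F\hat x$ and $e_+=x_+-F_+\hat x_+$ satisfy
$e_+=Ae+E^{1/2}v$.

To prove \eqref{eq:diss}, we may assume that its right-hand side is finite. Let $a$ be the
solution of $f(N)^{1/2}a=e$ of least norm. Then
\[
\begin{bmatrix}e_+\\Ce\end{bmatrix}=X\begin{bmatrix}a\\v\end{bmatrix},\qquad
X=\begin{bmatrix}Af(N)^{1/2}&E^{1/2}\\Cf(N)^{1/2}&0\end{bmatrix}.
\]
By Lemma~\ref{lem:f} and the second inequality in \eqref{eq:step},
$XX^T\le\diag(f(N_+),I)$. Douglas' lemma with $Y=\diag(f(N_+)^{1/2},I)$ yields a vector
$a_+$ with $e_+=f(N_+)^{1/2}a_+$ and $|a_+|^2+|Ce|^2\le|a|^2+|v|^2$. Adding the inequality
in \eqref{eq:v} gives \eqref{eq:diss}.
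\end{proof}

\section{The continuous-time case}\label{app:cont}

\begin{proof}[Proof of Theorem \ref{thm:main} in continuous time]
Choose coordinates in which $\Q=I$. Since $\eta_r>0$, we can fix $\gamma$ with
$c\,\eta_r<\gamma<\frac52\eta_r$. Let $0<\varepsilon\le1$ and $\|u\|_2\le1$. The constants
in $O(\cdot)$ depend only on $\Sigma$, the grammians and $\gamma$. In particular, they do
not depend on $u$, $q$ or $\varepsilon$.

Two estimates hold for every switching signal. First, \eqref{eq:gc} gives
$\frac{d}{dt}x^T\CP^{-1}x\le|u|^2$, so $\sup_t|x(t)|=O(1)$. Second, solutions of
$\dot w=A_qw$ satisfy $\frac d{dt}|w|^2\le-|C_qw|^2$. By variation of constants and
Minkowski's integral inequality,
\begin{equation}\label{eq:L1}
\dot w=A_qw+\varphi,\quad w(0)=0\qquad\Longrightarrow\qquad
\|C_qw\|_2\le\|\varphi\|_1 .
\end{equation}

\noindent\textbf{Step 1: sampling the switching signal.}
Put $t_0=0$. Let $j_k$ be the number of switches of $q$ in $(0,t_k]$, and define
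\[
\tau_k=\frac{\varepsilon\,2^{-j_k}}{k+1},\qquad t_{k+1}=t_k+\tau_k,\qquad
I_k=[t_k,t_{k+1}).
\]
If the $t_k$ were bounded, the $j_k$ would be bounded and $\sum\tau_k$ would diverge. Hence
$t_k\to\infty$. Let $\tilde q=q(t_k)$ on $I_k$. If $q\ne\tilde q$ somewhere on $I_k$, then
$j_{k+1}>j_k$. These intervals therefore have distinct values of $j_k$, and the set
$\{q\ne\tilde q\}$ has measure at most $2\varepsilon$.

Let $x$ and $\tilde x$ be the states of $\Sigma$ under $(u,q)$ and $(u,\tilde q)$. Then
$w=x-\tilde x$ solves the equation in \eqref{eq:L1} with
$\varphi=(A_q-A_{\tilde q})\tilde x+(B_q-B_{\tilde q})u$, and
$\|\varphi\|_1=O(\sqrt\varepsilon)$. The outputs differ by
$C_qw+(C_q-C_{\tilde q})\tilde x$. Thus
\[
\|Y^\Sigma(u,q)-Y^\Sigma(u,\tilde q)\|_2=O(\sqrt\varepsilon).
\]

\noindent\textbf{Step 2: averaging the input.}
Let $\bar u$ equal the mean of $u$ on each $I_k$, and let $\mu_k$ be the norm of $u$ in
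$L_2(I_k)$, so that $\sum\mu_k^2\le1$. The function $z(t)=\int_0^t(u-\bar u)$ vanishes at
every $t_k$, and $|z|\le\sqrt{\tau_k}\,\mu_k$ on $I_k$. Hence $\|z\|_2\le\varepsilon$ and
$\|z\|_1\le(\sum\tau_k^3)^{1/2}=O(\varepsilon^{3/2})$. The function $B_{\tilde q}z$ is
locally absolutely continuous. The state under $(u-\bar u,\tilde q)$ is therefore
$B_{\tilde q}z+w$, where $\dot w=A_{\tilde q}w+A_{\tilde q}B_{\tilde q}z$ and $w(0)=0$. By
\eqref{eq:L1},
\[
\|Y^\Sigma(u,\tilde q)-Y^\Sigma(\bar u,\tilde q)\|_2=O(\varepsilon).
\]

\noindent\textbf{Step 3: reducing the sampled system.}
On $I_k$, write $(A,B,C)$ for the matrices of the mode $q(t_k)$. Put
\begin{gather*}
\mathsf A_k=e^{A\tau_k},\qquad
\mathsf B_k=\tau_k^{-1/2}\int_0^{\tau_k}e^{As}B\,ds,\\
\mathsf C_k=\Bigl(\int_0^{\tau_k}e^{A^Ts}C^TCe^{As}\,ds\Bigr)^{1/2},\qquad
\mathsf u_k=\tau_k^{-1/2}\int_{I_k}u .
\end{gather*}
Then $|\mathsf u_k|\le\mu_k$, and the state $x_k$ at time $t_k$ under $(\bar u,\tilde q)$
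obeys $x_{k+1}=\mathsf A_kx_k+\mathsf B_k\mathsf u_k$. By the Cauchy--Schwarz inequality,
$\mathsf B_k\mathsf B_k^T\le\int_0^{\tau_k}e^{As}BB^Te^{A^Ts}ds$. Integration of
\eqref{eq:gc} now shows that the sampled system satisfies \eqref{eq:tv} with the constant
grammians $\CP$ and $I$.

Apply Procedure~\ref{proc} to it. Let $\hat x_k$ be the reduced state, and put
$G_k=\gamma F_k$. Theorem~\ref{thm:tv} gives
\begin{equation}\label{eq:samp}
\sum_k|\mathsf C_k(x_k-G_k\hat x_k)|^2\le\gamma^2 .
\end{equation}
We have $G_kG_k^T\le\CP$, $\gamma^2E_k\le\CP$ and $\|\hat B_k\|\le1$. So \eqref{eq:v}
provides vectors $v_k$ with
\begin{equation}\label{eq:jump}
G_{k+1}\hat x_{k+1}=\mathsf A_kG_k\hat x_k+O(\mu_k+|v_k|),\qquad \sum_k|v_k|^2\le1 .
\end{equation}

\noindent\textbf{Step 4: the reduced model.}
With $\hat x(t_0^-)=0$, define
\[
\hat x(t_k)=\hat A_k\hat x(t_k^-),\qquad
\dot{\hat x}=\tau_k^{-1/2}\hat B_ku,\quad
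\hat y(t)=Ce^{A(t-t_{k+1})}G_{k+1}\hat x(t)\quad\text{on }I_k .
\]
All the data used on $I_k$ are determined by $q|_{[0,t_k]}$, so this is a scheduled model
of order $r$. By induction, $\hat x(t_k^-)=\hat x_k$. Also
$|\hat x(t)-\hat x_{k+1}|\le\mu_k$ on $I_k$. By \eqref{eq:jump}, for $t\in I_k$,
\begin{align*}
\hat y(t)&=Ce^{A(t-t_k)}G_k\hat x_k+O(\mu_k+|v_k|),\\
Y^\Sigma(\bar u,\tilde q)(t)&=Ce^{A(t-t_k)}x_k+O(\mu_k).
\end{align*}
By \eqref{eq:samp} and the definition of $\mathsf C_k$, the difference of the leading terms
has $L_2$ norm at most $\gamma$. Since $\tau_k\le\varepsilon$, the remainders have $L_2$
norm $O(\sqrt\varepsilon)$. Together with Steps 1 and 2, this gives
$\Err\le\gamma+O(\sqrt\varepsilon)$, which is at most $\frac52\eta_r$ for small
$\varepsilon$.
\end{proof}

\begin{Remark}
The sampling intervals shrink with time, and the input matrix of the reduced model need not
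stay bounded. This is how the proof avoids assuming a dwell time or strict grammian
inequalities. In continuous time, Theorem~\ref{thm:main} is thus an existence result, and we
do not claim finite memory.
\end{Remark}

\end{document}
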